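# Separating Secrecy Capacity from Multiroute Flows and Cuts: Undirected Single Source Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $h$-route flow can deliver messages secretly in the presence of a wiretapper who reads any $h-1$ edges. We ask whether $h$-route flows, or $h$-route cuts, determine the largest total rate at which this can be done by an arbitrary protocol. In every undirected network this rate, the secrecy capacity, lies between the optimum of the standard linear relaxation of the $h$-route cut problem and the minimum $h$-route cut. Our main result is that for every $h\ge3$ it can be far from both, even in series-parallel networks with a single source and $k$ sinks. It can exceed the maximum $h$-route flow by a factor $\Omega(\log k/\log\log k)$, and it can be smaller than the minimum $h$-route cut by a factor $\Omega(\log k)$. The second bound holds for nonlinear interactive protocols with free public discussion.

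## 1 Introduction

A sender who is joined to a receiver by $h$ edge-disjoint paths can split a secret into $h$ random summands and send one along each path. Reading $h-1$ edges then reveals nothing. This is one of the reasons for studying *multiroute flows* [2]. An *elementary $h$-route flow* sends one unit along each of $h$ edge-disjoint paths between two terminals, and an *$h$-route flow* is a non-negative combination of elementary ones. An *$h$-route cut* is an edge set whose removal leaves no terminal pair with $h$ such paths.

Kolman and Scheideler [14] proved an approximate duality for these objects when $k$ commodities share a single source. They showed that a linear relaxation of the cut problem has integrality gap $O(h^5 2^{2h}(h+\log k)^2)$.

A network can do more than route, however. Its vertices can generate keys, mix data of different commodities and interact. The best total rate of secret communication over all such protocols is the *secrecy capacity*. Does the approximate duality say anything about it, and if so, is it the flow or the cut that gives the right value?

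**1.1 New results.** Let $F$ be the maximum $h$-route flow, $C$ the minimum $h$-route cut, $\Phi$ the optimum of the relaxation, and $R$ the secrecy capacity against $h-1$ tapped edges. We first show that
$$\Phi\le R\le C$$
in every undirected network (Theorem 2.1). The theorem of [14] therefore limits what any protocol can gain over routing from a single source.

Our main result (Theorem 3.1) determines $R$ up to an absolute constant on a family of single source series-parallel networks with two distinct capacities. For every $h\ge 3$ and infinitely many $k$, the family contains

- a network with $R/F$ and $R/\Phi$ both $\Omega(\log k/\log\log k)$;
- a network with $C/R=\Omega(\log k)$, in which the rate would also be $\Omega(\log k)$ times larger if the tapped edges were known;
- a network with $R/F$ and $C/R$ both $\Omega(\sqrt{\log k/\log\log k})$.

The constants do not depend on $h$. For a single source no unbounded separation is possible when $h\le2$ (Section 4). By [4] and Theorem 2.1, none growing with $k$ is possible when the capacities are uniform. We do not prove matching upper bounds for general networks.

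**1.2 Comparison with previous related results.** Secure network coding goes back to Cai and Yeung [5]. The closest earlier work is that of Cui, Ho and Kliewer [8] on directed networks with unequal capacities and one sink. They show that keys added or cancelled inside the network can help. They also give an example with cut-set bound $2$ and secrecy capacity at most about $5/3$. Agarwal, Cardone and Fragouli [1] study one source and many sinks in directed networks with unit capacities, and match the cut-set bound for two sinks. Huang et al. [11] reduce multiple unicast to directed secure unicast. We know of no earlier unbounded separation of either of our two kinds for undirected networks with one source.

Directed networks behave differently, since there even $R\le C$ fails. Take unit arcs $sw$, $st_i$ and $wt_i$ for $i\le k$, and $h=2$. Deleting $sw$ is a 2-route cut. Yet a single key sent through $w$ protects $k$ messages sent on the direct arcs.

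For undirected networks with *many* sources and no wiretapper, coding was recently shown to beat routing [17], by a factor $\Theta(\log k)$ in the worst case [18]. The ratio of the cut bound to the coding capacity is unbounded as well [19], although a logarithmic ratio for unrestricted codes is obtained there only conditionally. With one source and no wiretapper both ratios equal one. On graphs of treewidth two, without a wiretapper, zero-error linear codes do not improve the common rate even with many sources [20]. Our separations thus have a different cause, and they have no consequence for the conditional statement in [19].

Our protocol combines the announcement of sums of edge keys, as in [6, 13], with parities along the lines of a cube, as in the cubic codes of [9]. Our upper bound compares a protocol with a conditionally independent version of itself, an idea from secret key agreement [7, 16]. The new step is a chain rule that lets many nested cuts draw on the capacity of *one* edge set, so that the same message is charged up to $\log k$ times.

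**1.3 Preliminaries.** Let $G=(V,E)$ be an undirected multigraph with positive rational capacities $c$ and commodities $(s_i,t_i)$, $i\in[k]$. Let $\mathcal P_i$ be the set of $s_i$–$t_i$ paths and $\delta(S)$ the set of edges leaving $S$. In $F$, an elementary flow of unit weight counts as $h$. The relaxation used in [3, 14] is
$$
\begin{aligned}
\Phi=\min\ &\sum_e c(e)x(e)\\
\text{s.t. }&\sum_{e\in p}\big(x(e)+x_i(e)\big)\ge1 &&\forall i,\ p\in\mathcal P_i,\\
&\sum_e x_i(e)\le h-1&&\forall i,\\
&x,x_i\ge0 .
\end{aligned}\tag{1.1}
$$

The source $s_i$ holds a uniformly random message $M_i$, and every vertex holds a private random string. All of these are independent. We write $M_I=(M_i)_{i\in I}$ and $M=M_{[k]}$.

A *protocol* of block length $n$ is a fixed finite sequence of steps. In each step a prescribed vertex sends one bit, either over a prescribed incident edge or on a public channel that everybody hears. At most $nc(e)$ bits cross $e$, counting both directions, while the public channel is free. The *view* of a vertex consists of its messages, its random string, the public bits and the bits it has received. Each bit sent is a function of the sender's current view. The view of a vertex set is the tuple of the views of its members.

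Let $\Pi$ be the public transcript and $Y_W$ the transcript of an edge set $W$. Rates $r_1,\dots,r_k$ are *achievable* if for arbitrarily large $n$ there are protocols in which $M_i$ has $(r_i+o(1))n$ bits, $t_i$ outputs $M_i$ with probability $1-o(1)$, and
$$I(M;\Pi,Y_W)=o(n)\qquad\text{whenever } |W|\le h-1. \tag{1.2}$$
Then $R$ is the supremum of $\sum_i r_i$. The protocols that we construct have no error and no leakage, and they never use the public channel. Our results therefore hold also under these stricter requirements.

We use the rectangle property of communication protocols.

**LEMMA 1.1.** *For every $S\subseteq V$, the views of $S$ and $V\setminus S$ are conditionally independent given $(\Pi,Y_{\delta(S)})$.*

*Proof.* The two sides start with independent inputs. The input pairs that produce a given value of $(\Pi,Y_{\delta(S)})$ form a product set. Each view is a function of its side's input and this value. ∎

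## 2 Secrecy Capacity and the Linear Program

**2.1 Charging one edge set many times.** The following lemma gives both of our upper bounds on $R$. The sets $I_j$ in it may overlap.

**LEMMA 2.1. (CHARGING LEMMA)** *Fix protocols achieving rates $r_1,\dots,r_k$. Let $A\subseteq E$ and $S_1,\dots,S_N\subseteq V$, and put $W_j=\delta(S_j)\setminus A$. Let $Z_0,\dots,Z_N$ be functions of the views and let $I_1,\dots,I_N\subseteq[k]$. Assume that for each $j\ge1$:*

1. *$|W_j|\le h-1$, and no edge of $W_1\cup\dots\cup W_{j-1}$ has both ends in $S_j$;*
2. *$Z_j$ is a function of the view of $S_j$, and $Z_{<j}=(Z_0,\dots,Z_{j-1})$ is a function of the view of $V\setminus S_j$;*
3. *$H(M_{I_j}\mid Z_j,\Pi,Y_{W_j})=o(n)$ and $H(M_{I_j}\mid Z_{<j})=o(n)$.*

*Then $\sum_j\sum_{i\in I_j}r_i\le c(A)$.*

*Proof.* Consider the *scrambled* run of the protocol, in which every bit sent over an edge of $A$ is replaced on arrival by a fresh fair coin. (Extend all functions arbitrarily to views that never occur in a real run.) Let $p$ and $q$ be the distributions of the view of $V$ in the real and the scrambled run. Entropies always refer to $p$.

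At most $nc(A)$ coins are used. For any fixed messages and random strings, one sequence of coins reproduces the real run. Hence $p\le2^{nc(A)}q$ pointwise, and the relative entropy satisfies
$$\mathrm{KL}(p\|q)\le nc(A).\tag{2.3}$$

Reveal the variables $\Pi,Z_0,Y_{W_1},Z_1,\dots,Y_{W_N},Z_N$ in this order. Let $X_j$ be everything revealed before $Z_j$, and let $O_j=(\Pi,Y_{W_j})$. The scrambled run is a run of a protocol on $G\setminus A$, with each coin counted as private randomness of its receiver. By assumptions 1 and 2, $X_j$ consists of $O_j$ and functions of the view of $V\setminus S_j$. Lemma 1.1, applied in $G\setminus A$, therefore gives $q(Z_j\mid X_j)=q(Z_j\mid O_j)$.

By data processing, the chain rule for relative entropy and Gibbs' inequality,
$$
\begin{aligned}
\mathrm{KL}(p\|q)&\ge\sum_j \mathbb E_p\log_2\frac{p(Z_j\mid X_j)}{q(Z_j\mid O_j)}\\
&\ge\sum_j\big(H(Z_j\mid O_j)-H(Z_j\mid X_j)\big)\ \ge\ \sum_j I(Z_j;Z_{<j}\mid O_j).
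\end{aligned}
$$
Finally,
$$I(Z_j;Z_{<j}\mid O_j)\ge H(M_{I_j}\mid O_j)-H(M_{I_j}\mid Z_j,O_j)-H(M_{I_j}\mid Z_{<j},O_j).$$
By (1.2) and assumption 3, the right side is $n\sum_{i\in I_j}r_i-o(n)$. Combining this with (2.3) and letting $n$ grow proves the lemma. ∎

**2.2 The two bounds.**

**THEOREM 2.1.** *In every undirected network and for every $h\ge1$, we have $\Phi\le R\le C$.*

*Proof.* The dual of (1.1) asks for flows $f_i$ from $s_i$ to $t_i$ that jointly respect the capacities, and numbers $z_i$ such that $f_i$ puts at most $z_i$ on any edge. It maximizes $\sum_i(|f_i|-(h-1)z_i)$. Take a rational optimum, in which no term is negative, and scale it by a common denominator. Commodity $i$ now has $|f_i|$ unit paths, at most $z_i$ of them through any edge.

We apply ramp secret sharing over a large field. The source $s_i$ forms a polynomial with $|f_i|$ coefficients. The lowest $(h-1)z_i$ are random and the rest are the message. It sends the value at a different point along each path, and the sink interpolates. The wiretapper sees at most $(h-1)z_i$ values, which are uniform whatever the message is. The commodities use independent randomness, so $R\ge\Phi$.

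For the other inequality, let $A$ be an $h$-route cut. Take a rooted Gomory–Hu tree [10] of $G\setminus A$ with unit capacities. Each tree edge represents a minimum cut between its ends, and the connectivity of two vertices is the smallest value on the tree path between them. Deleting the tree edges of value at most $h-1$ splits $V$ into parts $P_0,\dots,P_N$, which we number so that ancestors come first. Every $s_i$ lies in a different part from its $t_i$.

For $j\geq 1$ let $S_j$ be the union of $P_j$ and its descendants, so $|\delta(S_j)\setminus A|\le h-1$. If $i<j$, then $P_i$ misses $S_j$. If moreover $i\geq1$, then $S_j$ is either inside $S_i$ or disjoint from it. Let $Z_j$ list the messages of the sources in $P_j$ and the outputs of the sinks in $P_j$. Let $I_j$ be the set of commodities whose later terminal lies in $P_j$.

Assumptions 1 and 2 of Lemma 2.1 hold by construction, and assumption 3 holds by Fano's inequality. The sets $I_j$ partition $[k]$, so $\sum_i r_i\le c(A)$. ∎

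## 3 Separating Networks

**3.1 Construction.** Fix $h\ge3$ and $D,m\ge2$. Put $a=\lfloor h/2\rfloor$ and $b=\lceil h/4\rceil$. Then
$$a\ge b,\qquad a+2b\ge h,\qquad h-a-b\ge h/6.\tag{3.4}$$
The last inequality follows from $h-a-b\ge(h-3)/4$ for $h\geq9$, and by inspection for smaller $h$. In particular $a+b\le h-1$.

The vertices of $G(h,D,m)$ are a source $s$ and the vertices of a complete $D$-ary tree of height $m$. The $k=D^m$ leaves are the sinks and have height $0$. Write $v^+$ and $v^{++}$ for the parent and the grandparent of $v$, with $s$ standing in for any missing ancestor. Let $T_v$ be the set of descendants of $v$, including $v$. The edges come in bundles of parallel edges:

- Every tree vertex $v$ is connected to $v^{++}$ by a *heavy* bundle $B_v$ of edges of capacity $3hk$. It has $a$ edges if the height of $v$ is even, and $b$ edges otherwise.
- Every sink $t$ is connected to $t^+$ by a *light* bundle $L_t$ of $2h$ edges of capacity $1$.

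Thus the heavy bundles form two trees, one on the even and one on the odd heights, which meet only in $s$. The light bundles run between them. The bags $\{v,v^+,v^{++}\}$ show that the treewidth is at most two, so the network is series-parallel.

For a tree vertex $v$ other than the root, let $N(v)$ be the set of sinks in $T_{v^+}\setminus T_v$. Define
$$S(v)=T_v\cup\{w\in T_{v^+}: \text{the heights of } w \text{ and } v^+ \text{ have equal parity}\}.$$
Only $B_v$ and $B_{v^+}$ among the heavy bundles leave this set. The two ends of a light bundle have opposite parity, so
$$\delta(S(v))=B_v\cup B_{v^+}\cup\bigcup_{\ell\in N(v)}L_\ell .\tag{3.5}$$
This cut contains exactly $a+b$ heavy edges.

Given $W\subseteq E$, we say that two vertices are *joined* if they are equal or connected by heavy edges outside $W$. A sink $t$ is *blocked* if neither $t$ nor $t^+$ is joined to $s$.

**LEMMA 3.1. (DETOURS)** *Let $|W|\le h-1$ and suppose that some sink is blocked. Then there is a non-root tree vertex $v$ such that all blocked sinks lie in $T_v$, and the following holds. For every blocked $t$ and every $\ell\in N(v)$, one end of $L_\ell$ is joined to $s$ and the other end is joined to $t$ or $t^+$.*

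*Proof.* If $t$ is blocked, then $W$ contains a whole bundle on the even path from $t$ to $s$ and a whole bundle on the odd path from $t^+$ to $s$. By (3.4) it contains no third heavy bundle. So these two bundles are the same for all blocked sinks. Call them $B_y$ and $B_u$, where $y$ lies below $u$. Let $v$ be the child of $u$ with $y\in T_v$. All blocked sinks lie in $T_y\subseteq T_v$.

Every vertex of $T_u$ with the parity of $u$ is joined to $u$. These vertices include one of $t,t^+$ and one end of $L_\ell$. The other end of $L_\ell$ has the parity of $y$ and lies in $T_u\setminus T_v$. Its heavy path to $s$ passes through neither $y$ nor $u$, so it is joined to $s$. ∎

**3.2 Flows and cuts.**

**LEMMA 3.2.** *We have $\Phi\le 2hk/m$, $F\le12hk/m$ and $hk/2\le C\le2hk$. Moreover, for every $W$ with $|W|\le h-1$, an ordinary flow in $G\setminus W$ delivers $h/2$ to all sinks simultaneously.*

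*Proof.* Let $t=v_0,v_1,\dots,v_m$ be the ancestors of a sink. The $m$ cuts $\delta(S(v_j))$, $0\le j<m$, separate $t$ from $s$, and no light edge is in two of them. Put $x=1/m$ on light edges and $x=0$ on heavy edges. For heavy $e$, let $x_t(e)$ be the fraction of these cuts that contain $e$, and put $x_t=0$ on light edges. This is feasible for (1.1), so $\Phi\le 2hk/m$.

An elementary flow to $t$ uses at least $h-a-b\ge h/6$ light edges in each of the $m$ cuts. The light capacity is $2hk$, so the total weight of elementary flows is at most $12k/m$. Hence $F\le12hk/m$.

Deleting all light edges gives $C\le2hk$. For the lower bound, let $A$ be an $h$-route cut, which we may assume to have no heavy edge. Call a sink *damaged* if $A$ contains more than $h$ edges of its light bundle.

Consider an undamaged sink $t$. Some set $W$ of at most $h-1$ edges separates it from $s$ in $G\setminus A$. The light bundle of every undamaged sink retains an edge outside $A\cup W$. Hence $t$ is blocked, and by Lemma 3.1 it lies in some $T_v$ for which all of $N(v)$ is damaged.

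Take the highest vertices $v$ obtained in this way. Their subtrees cover the undamaged sinks. Their sets $N(v)$ are pairwise disjoint. Indeed, if two of these sets met, then one of the two subtrees would have all its sinks in the other's set $N(v)$, although it contains an undamaged sink. Since $|N(v)|$ is at least the number of sinks in $T_v$, at least half of all sinks are damaged. Thus $c(A)\ge hk/2$.

For the last claim, a sink that is not blocked needs no light bundle except its own. Assign the blocked sinks injectively to sinks $\ell\in N(v)$, and let them use $L_\ell$ as well, as in Lemma 3.1. Each light bundle then serves at most two sinks and has more than $h$ edges left. The heavy capacities exceed the total demand. ∎

**3.3 The protocol.** A flow has to cross all $m$ cuts of a sink with separate capacity. The protocol lets one parity serve $D$ sinks in the same cut.

**LEMMA 3.3.** *The rate $h(D-1)/(D-1+m)$ is achievable for all sinks simultaneously, with no error, no leakage and no public channel.*

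*Proof.* Let $\mathbb F$ be a field of characteristic two with at least $2h$ elements. Put $\kappa=h(D-1)$ and $\lambda=D-1+m$. For each sink $t$ let $U_t$ be a copy of $\mathbb F^\kappa$, and let $U=\bigoplus_tU_t$.

*Subspaces.* Identify the sinks with the strings in $[D]^m$ that describe their paths from the root. A *line* is a set of $D$ sinks that agree in all coordinates but one. For $t\in T_v$ with $v$ not the root, the coordinate that selects $v$ among the children of $v^+$ gives a line $\Lambda\ni t$ with $\Lambda\setminus\{t\}\subseteq N(v)$.

For a line $\Lambda$, let $P_\Lambda\cong\mathbb F^h\otimes\mathbb F^{D-1}$ be the diagonal of $\bigoplus_{\ell\in\Lambda}U_\ell$. Choose $h$-dimensional subspaces $P_{\Lambda,\ell}$, $\ell\in\Lambda$, any $D-1$ of which span $P_\Lambda$. To get them, tensor $\mathbb F^h$ with each of the $D-1$ unit vectors and with their sum. Put
$$V_\ell=U_\ell+\sum_{\Lambda\ni\ell}P_{\Lambda,\ell},\qquad \dim V_\ell\le \kappa+hm=h\lambda .$$
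For every line $\Lambda$ through $t$, the spaces $V_\ell$ with $\ell\in\Lambda\setminus\{t\}$ span a space containing $P_\Lambda$ and these $U_\ell$. Therefore
$$U_t\subseteq V_t\qquad\text{and}\qquad U_t\subseteq\sum_{\ell\in\Lambda\setminus\{t\}}V_\ell .\tag{3.6}$$

Give the $2h$ edges $e\in L_\ell$ subspaces $V_e\subseteq V_\ell$ of dimension at most $\lambda$, any $h$ of which span $V_\ell$. To get them, write $V_\ell$ as an image of $\mathbb F^\lambda\otimes\mathbb F^h$ and use $2h$ Vandermonde vectors in the second factor. For heavy edges put $V_e=U$.

*Steps.* Orient all edges upwards, towards $s$.

1. The tail of each edge $e$ picks a uniform $\xi_e\in V_e$ and sends it over $e$. Each sink $t$ picks a uniform key $K_t\in U_t$. Put $K_w=0$ for all other vertices $w$, and $K=\sum_tK_t$.
2. Each $w\ne s$ computes
$$\sigma_w=K_w+\sum_{e\text{ enters }w}\xi_e-\sum_{e\text{ leaves }w}\xi_e .$$
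These values are added up along the two heavy trees towards $s$.
3. The total is $K-\sum_{e\text{ enters }s}\xi_e$, so $s$ learns every key. It sends $M_t+K_t$ to each $t$ along heavy edges, where $M_t\in U_t$.

A light edge carries at most $\lambda$ symbols. A heavy edge carries at most $3k\kappa\le3hk\lambda$ symbols. Every sink decodes $\kappa$ symbols, so the rate is $\kappa/\lambda$. Independent repetition makes the block length arbitrarily large.

*Secrecy.* Let $|W|\le h-1$. What is seen on $W$ is a function of $\xi_W$, of $\sigma=(\sigma_w)_w$ and of $M+K$. It suffices to show that $K$ is independent of $(\xi_W,\sigma)$, since $K$ is then a one-time pad for $M$.

The pair $(\xi,K)$ is uniform on a vector space, and $(\xi_W,\sigma)$ is a linear function of it. So it suffices to show that the kernel of this function contains an element with $K=y$, for every sink $t$ and every $y\in U_t$. Such an element is a vector-valued flow of $y$ from $t$ to $s$ that vanishes on $W$ and takes a value in $V_e$ on each edge $e$.

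A heavy edge can carry any vector. A light bundle $L_\ell$ keeps at least $h$ edges outside $W$, so it can carry any vector of $V_\ell$. By (3.6), $y$ can therefore cross $L_t$. This is enough if $t$ is not blocked.

If $t$ is blocked, take $v$ from Lemma 3.1 and a line $\Lambda\ni t$ with $\Lambda\setminus\{t\}\subseteq N(v)$. By (3.6) we can write $y=\sum_{\ell\in\Lambda\setminus\{t\}} y_\ell$ with $y_\ell\in V_\ell$. Move $y$ across $L_t$ if necessary. Then send each $y_\ell$ along heavy edges to $L_\ell$, across $L_\ell$, and along heavy edges to $s$. ∎

**3.4 No protocol does much better.** The protocol spends about a $1/D$ fraction of the total rate on parities at each of the $m$ heights. We show that this overhead is necessary up to a constant factor.

**LEMMA 3.4.** $R\le 2hkD/m$.

*Proof.* Fix achievable rates, and write $r(v)$ for the total rate of the sinks in $T_v$. List the internal tree vertices as $u_1,\dots,u_N$ in order of non-increasing height. Let $v_j$ be a child of $u_j$ with $r(v_j)\ge r(u_j)/D$.

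We apply Lemma 2.1 with $A$ the set of all light edges, $S_j=S(v_j)$, and $I_j$ the set of sinks in $T_{v_j}$. Let $Z_0=M$, which is a function of the view of $s$. For $j\geq1$ let $Z_j$ be the transcript, as recorded at $u_j$, of the edges between $u_j$ and $T_{v_j}$.

By (3.5), $W_j=B_{v_j}\cup B_{u_j}$, which has $a+b\le h-1$ edges. For $i<j$, the set $S_j\subseteq T_{u_j}$ contains none of $u_i$, $u_i^+$, $u_i^{++}$ and $s$. Every edge of $W_i$ ends in $u_i^+$ or $u_i^{++}$, which gives assumption 1. Assumption 2 follows as well, since $u_j\in S_j$.

The cut $\delta(T_{v_j})$ consists of $B_{v_j}$ and the edges between $u_j$ and $T_{v_j}$. In the real run, $(Z_j,Y_{W_j})$ therefore determines the transcript of this cut. By Lemma 1.1, this transcript and $\Pi$ say at least as much about $M_{I_j}$ as the view of $T_{v_j}$ does. That view contains the outputs of the sinks in $I_j$. Fano's inequality now gives the first half of assumption 3, and the second half holds because $Z_0=M$.

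Every sink has $m$ internal ancestors, so
$$2hk=c(A)\ \ge\ \sum_j r(v_j)\ \ge\ \frac1D\sum_j r(u_j)=\frac mD\sum_t r_t .\qquad∎$$

**3.5 Summing it up.** Note that $(D-1)/(D-1+m)\ge\frac14\min\{1,D/m\}$. Theorem 2.1 and Lemmas 3.2–3.4 give the following.

**THEOREM 3.1.** *For all $h\ge3$ and $D,m\ge2$, the undirected series-parallel network $G(h,D,m)$, with one source and $k=D^m$ sinks, satisfies*
$$\frac{hk}{4}\min\Big\{1,\frac Dm\Big\}\ \le\ R\ \le\ 2hk\,\min\Big\{1,\frac Dm\Big\},$$
*while $\Phi\le 2hk/m$, $F\le12hk/m$ and $C\ge hk/2$.*

**COROLLARY 3.1.** *Let $h\ge3$.*

1. *For $D=m$ we have $R/F\ge m/48$ and $R/\Phi\ge m/8$, where $m=\Theta(\log k/\log\log k)$.*
2. *For $D=2$ we have $C/R\ge\frac18\log_2k$. If the tapped edges are known in advance, a total rate of at least $\frac18R\log_2k$ is achievable by avoiding them.*
3. *For $D=\lceil\sqrt m\rceil$ we have $R/F\ge\sqrt m/48$ and $C/R\ge\sqrt m/8$, where again $m=\Theta(\log k/\log\log k)$.*

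## 4 Conclusion

With two or more tapped edges, neither side of the single source multiroute duality approximates the secrecy capacity within a constant. For $h=1$ and a single source, $\Phi=R=C$ by the max-flow min-cut theorem. To mark the boundary we add the case $h=2$. The argument merely rounds the labels of Suurballe and Tarjan [15], and we claim no novelty for it.

**PROPOSITION 4.1.** *In an undirected network with a single source and $h=2$, we have $\Phi\le R\le C\le4\Phi$.*

*Proof.* We may assume that $G$ is connected. Let $x$ be optimal for (1.1). Any two edge-disjoint paths from $s$ to a sink have total $x$-length at least $1$. Let $d$ be the $x$-distance from $s$, and let $T$ be a shortest path tree directed away from $s$.

Regard each edge $uv$ as two arcs, with reduced lengths $\rho(u,v)=x(uv)+d(u)-d(v)\ge0$. Call the arcs outside $T$ *links*. Form an auxiliary digraph with an arc $z\to v$ of length $\rho(u,v)$ for each link $(u,v)$ and each vertex $z$ on the tree path from $u$ to $v$. Let $\tau$ be the distance from $s$ in this digraph.

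We claim that $2d(t)+\tau(t)\ge1$ for every sink $t$. If $\tau(t)$ is finite, take a shortest auxiliary path $s=z_0,\dots,z_l=t$, with links $(u_j,z_j)$. Let $t\in X\subseteq V\setminus\{s\}$. If $X$ is disconnected in $T$, two tree arcs enter it. Otherwise one tree arc enters it, and so does the link $(u_j,z_j)$ for the first $z_j\in X$. By Menger's theorem, $T$ and these links contain two arc-disjoint $s$–$t$ paths. Their total $x$-length is at most $2d(t)+\tau(t)$. Cancelling opposite arcs makes them edge-disjoint, which proves the claim.

Choose $\theta\in[0,1)$ uniformly. Delete the edges leaving $\{v:d(v)\le(1-\theta)/2\}$. Delete also the edge of every link that enters a component of $T[\{v:\tau(v)>\theta\}]$. By the claim, almost surely each sink is either disconnected from $s$ or lies in such a component, whose boundary now has at most one edge.

The first rule deletes $uv$ with probability at most $2x(uv)$. A link $(u,v)$ enters a component only if $\min_z\tau(z)\le\theta<\tau(v)$, where $z$ ranges over its tree path. This has probability at most $\rho(u,v)$, and $\rho(u,v)+\rho(v,u)=2x(uv)$. So the expected cost is at most $4\Phi$. ∎

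Two questions remain for a single source and fixed $h\ge3$. We do not know whether the factor $\log\log k$ can be removed from Corollary 3.1(1). We also do not know whether some efficiently computable quantity approximates $R$ within a constant.
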